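# How smooth can a calibrated classifier be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Every classification problem admits calibrated classifiers, typically infinitely many. The standard ones are either piecewise constant or as irregular as the true class probabilities, whereas trained models are continuous and often differentiable. We ask how smooth an informative and exactly calibrated classifier can be, and find that the threshold is the dimension of the inputs. If the inputs have a density on $\mathbb R^d$ and $s<d$, then every calibrated classifier is a limit of exactly calibrated classifiers of class $C^s$. This holds for any number of classes and without assumptions on the labels. For binary problems, the required $C^s$ norm does not even depend on the labels. In contrast, for $d\ge2$ and generic continuous class probabilities, the only calibrated classifier of class $C^d$ is constant.

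## 1 Introduction

A probabilistic classifier is calibrated if, given its prediction, the label is distributed according to that prediction. Vaicenavicius et al. (2019, Proposition 1) observed that the conditional law of the label given any statistic of the input is calibrated. They concluded that a calibrated model may be within reach even when the optimal model is not. Later in the same paper they met a very different situation: in their Gaussian mixture example, only two logistic regression models are calibrated, the optimal one and a constant one.

The gap between these observations matters because conditioning gives no control over regularity. A finite-valued statistic produces a classifier with jumps, and an informative continuous statistic can pass the roughness of the labels on to the classifier. Yet one often wants predictions to vary gradually with the input, for instance so that a controller does not react abruptly to sensor noise. It is not clear that this wish is compatible with calibration. A continuous classifier that moves between two predictions outputs a continuum of intermediate ones, and each of them has to be calibrated too.

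In this paper, we determine how much smoothness is compatible with calibration. Below the input dimension, smoothness costs an arbitrarily small amount of predictive performance. At the input dimension, it generically leaves only the constant classifier. For example, with inputs in $\mathbb R^{10}$ that have a density, every problem has exactly calibrated classifiers with nine continuous derivatives and nearly optimal risk. Asking for a tenth derivative can rule out every informative classifier.

## 2 Problem formulation

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,m\}$, where $m\ge2$, and let $P$ be the law of $X$. A classifier is a measurable map $g$ from $\mathbb R^d$ to the probability simplex $\Delta\subset\mathbb R^m$. We write $f(x):=\mathbb P[Y\in\cdot\mid X=x]$ for the optimal classifier. A classifier $g$ is *calibrated* if
$$\mathbb P[Y\in\cdot\mid g(X)]=g(X).\tag{1}$$
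The $\ell_1$ norm on $\mathbb R^m$ is denoted by $\|\cdot\|$, and the Euclidean norm by $|\cdot|$.

For an integer $s$, the space $C^s$ consists of the functions with bounded continuous derivatives up to order $s$. For non-integer $s>0$, it is the usual Hölder space. We measure the dimension of the inputs by the lower Hausdorff dimension
$$\dim P:=\operatorname*{ess\,inf}_{x\sim P}\ \liminf_{r\to0}\frac{\log P(B(x,r))}{\log r}.$$
It equals $d$ if $P$ has a Lebesgue density, and $d'$ if $P$ has a density on a $d'$-dimensional submanifold. If $\dim P>0$, then $P$ has no atoms.

A Borel partition $\mathcal C=\{C_1,\dots,C_L\}$ of $\mathbb R^d$ into cells of positive probability defines the *histogram classifier*
$$g_{\mathcal C}(x):=q_a:=\mathbb P[Y\in\cdot\mid X\in C_a],\qquad x\in C_a.$$
It is calibrated, but generally discontinuous.

**Example 1 (Smoothing destroys calibration).** Let $X$ be uniform on $[0,1]^2$ and $m=2$. Let the first class have probability $0.1$ where $x_1<1/2$ and $0.9$ elsewhere. The histogram classifier of the two halves is optimal. Now replace its jump by a strictly increasing ramp in $x_1$. Given a prediction $t\in(0.1,0.9)$ on the ramp, the frequency of the first class is $0.1$ or $0.9$ rather than $t$. To repair this, almost every such $t$ must also be predicted elsewhere, in exactly the right proportion. For a rough $f$, the regions used for the repair bring in irregularities of their own.

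**Structure of the paper** Section 3 gives the existence results and Section 4 the matching impossibility result. The proofs are in Appendix A.

### 2.1 Related work

**Calibrated classifiers** The closest earlier result is the proposition of Vaicenavicius et al. (2019) recalled above. Histogram binning (Zadrozny and Elkan 2001) is its best-known instance, and Gupta, Podkopaev, and Ramdas (2020) explain why distribution-free guarantees lead to such partitions. Błasiok et al. (2023a) measure miscalibration by the distance to the set of calibrated classifiers. Błasiok et al. (2023b) obtain approximate calibration from optimality under Lipschitz post-processing. In *smooth calibration* (Kakade and Foster 2008; Gopalan et al. 2026), it is the test functions that are smooth, which weakens (1). We keep (1) and ask for a smooth classifier. We know of no earlier result that gives even a continuous, informative, exactly calibrated classifier for general $f$.

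**Smooth functions with prescribed behavior** Denny (1964) constructed a continuous real-valued statistic that is almost everywhere injective. The class probabilities given this statistic are, however, only measurable. Lazarev and Lieb (2013) satisfy finitely many integral constraints with a smooth function, whereas (1) imposes a continuum of constraints.

Our construction builds on the functions of Whitney (1935) that map their critical set onto an interval. These exist in $C^s$ for all $s<d$ (see Ainouline 2004, Theorem 1.1). We randomize them and use the energy method of Kaufman (1968) and Kahane (1985). Fixed-point arguments for calibration appear in Kakade and Foster (2008), in an online setting. Our impossibility proof follows the idea, due to Vitushkin (1954), of ruling out smooth representations by counting degrees of freedom.

## 3 Calibration below the input dimension

Our first result says that the abundance of calibrated classifiers survives any smoothness requirement of order less than $\dim P$.

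**Theorem 1 (Many smooth calibrated classifiers).** *Let $0<s<\dim P$ and let $f$ be arbitrary. For every calibrated classifier $g_0$ and every $\varepsilon>0$, there is a calibrated classifier $g\in C^s$ with $\mathbb E\|g(X)-g_0(X)\|\le\varepsilon$.*

Under a proper scoring rule, the risk of a calibrated classifier is the expected generalized entropy of its prediction. This entropy is continuous for the Brier and logarithmic scores. Taking $g_0=f$ therefore shows that calibrated $C^s$ classifiers come arbitrarily close to the optimal risk under both scores.

### 3.1 A bound that does not depend on the labels

One might expect the norm of $g$ to blow up as $f$ becomes rougher. The next theorem, from which Theorem 1 is derived, shows that only coarse features of $f$ matter.

**Theorem 2 (Smoothing a histogram).** *Fix $P$, $m$, a partition $\mathcal C$, and numbers $0<s<\dim P$ and $\varepsilon,\rho\in(0,1]$. There is $R<\infty$ with the following property. Let $f$ be any optimal classifier, and let $\mathcal A$ be the affine hull of the support of $f(X)$. If the convex hull of $q_1,\dots,q_L$ contains a Euclidean ball of $\mathcal A$ of radius $\rho$, then there is a calibrated classifier $g$ with*
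$$\|g\|_{C^s}\le R\qquad\text{and}\qquad\mathbb E\|g(X)-g_{\mathcal C}(X)\|\le\varepsilon.$$
*For $m=2$, the condition involving $\rho$ can be dropped.*

The condition holds, for example, if the cells are the decision regions of a classifier with an invertible confusion matrix. Then $\rho$ is controlled by the smallest singular value of that matrix. If $P$ is uniform on $[0,1]^d$ and $\mathcal C$ consists of $L$ equal dyadic cubes, then $R$ is polynomial in $L/(\varepsilon\rho)$; see Remark 1.

**Corollary 1.** *Let $m=2$, let $P$ have bounded support, and let $0<s<\dim P$. For all $\Lambda,\varepsilon>0$ there is $R<\infty$ such that, for every $f$, some calibrated classifier with $\|g\|_{C^s}\le R$ has Brier risk at most $\varepsilon$ above that of the best $\Lambda$-Lipschitz classifier.*

Thus one ball of $C^s$, chosen without looking at the labels, contains a competitive and exactly calibrated classifier for every binary problem with input law $P$.

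### 3.2 Outline of the construction

We take $g=\gamma\circ h$, where $h$ is real-valued and $\gamma$ is a smooth path in the simplex. Most of the probability lies on a Cantor set, on which we build a coordinate $u$ that is Hölder of order $s$. Within each cell, $u(X)$ is nearly uniform and nearly independent of $Y$. This step needs $s<\dim P$.

By reparametrizing $u$, we can distribute the mass of each cell along $\gamma$ almost at will. We use a small part of that mass to cancel the miscalibration created in the gaps of the Cantor set. Doing so changes the classifier in the gaps, and hence changes what must be cancelled. Schauder's fixed-point theorem closes this loop exactly.

## 4 Calibration at the input dimension

Let $P$ have a $C^\infty$ density $p$ such that $\{p>0\}$ is bounded and connected. Let $W$ be a closed cube containing the support of $P$ in its interior. For an integer $\beta\ge0$, let $\mathcal F_\beta$ be the complete metric space of maps $f\colon W\to\Delta$ of class $C^\beta$.

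**Theorem 3 (Only the constant classifier).** *Let $k\ge d$ be an integer with $k>\beta+(d+1)/2$. The following holds for all $f$ in a dense $G_\delta$ subset of $\mathcal F_\beta$. If $S$ is a nonempty proper set of classes and a real-valued $g\in C^k(W)$ satisfies*
$$\mathbb P[Y\in S\mid g(X)]=g(X),$$
*then $g(X)$ is constant. In particular, the only calibrated $C^k$ classifier is the marginal law of $Y$.*

For $d\ge2$ we can take $k=d$, so the range $s<d$ in Theorem 1 is sharp. It stays sharp if $f$ is assumed to have $\beta$ continuous derivatives, for any $\beta<(d-1)/2$. The obstruction is already visible through every fixed two-group calibration lens of Vaicenavicius et al. (2019). Composing with a smooth embedding transfers the result to $d$-dimensional inputs in a larger space, so the threshold is the intrinsic dimension.

The reason is a count. At resolution $r$, calibration imposes about $1/r$ conditions. A ball of $C^s$ has metric entropy of order $r^{-d/s}$, and the two orders agree at $s=d$. At this borderline we gain a small constant by covering $C^d$ with countably many small balls.

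## 5 Conclusion

Exact calibration is compatible with every degree of smoothness below the dimension of the inputs, and generically incompatible with $d$ continuous derivatives when $d\ge2$. Both statements concern existence at the population level. Theorems 1 and 2 do not provide a learning algorithm, and Theorem 3 does not prevent very smooth classifiers from being approximately calibrated. We leave open the borderline class $C^{d-1,1}$, the class $C^1$ when $d=1$, and whether Theorem 2 needs $\rho$ when $m\ge3$.

# Supplementary material

## A Proofs

We write $T_\#\mu$ for the image of a measure $\mu$ under a map $T$.

### A.1 Auxiliary results

We use four classical facts.

**(F1) Whitney extension.** Let $K\subset\mathbb R^d$ be compact and nonempty, and let $s>0$ be non-integer. There is a linear extension operator $E$ such that each $Ew(x)$ is a convex combination of values of $w$, with weights not depending on $w$. Moreover, if $w\colon K\to[0,1]$ satisfies $|w(x)-w(x')|\le H|x-x'|^s$, then $\|Ew\|_{C^s}\le C_{d,s}(1+H)$.

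This is the operator $\mathcal E_0$ of Stein (1970, Chapter VI, §2). Near $K$ it agrees with the operator of Theorem 4 there, applied to the jet $(w,0,\dots,0)$. Away from $K$, the bound follows from the derivative bounds for the Whitney partition of unity.

**(F2)** The critical values of a real-valued $C^d$ function of $d$ variables form a null set (Morse 1939).

**(F3)** A ball of radius $\delta$ in $C^d(W)$ can be covered by $\exp(C_W\delta/\epsilon)$ uniform balls of radius $\epsilon$ (Kolmogorov and Tikhomirov 1959).

**(F4) Dudley's inequality.** Let $F$ be a centered process with $\|F(g)-F(g')\|_{\psi_2}\le B\varrho(g,g')$ for a metric $\varrho$ with covering numbers $N(\cdot)$. Then $\mathbb E\sup_g|F(g)-F(g_*)|\le CB\int_0^\infty\sqrt{\log N(v)}\,dv$ (Vershynin 2018, Section 8.1). Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

For the next two lemmas, fix $s<\alpha<\alpha'<\dim P$, a partition $\mathcal C$, and $\delta\in(0,1)$. A cube of level $j$ is a half-open dyadic cube of side $2^{-j}$.

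**Lemma 1.** *There are a translate of the dyadic grid, an integer $j_1$, and compact sets $K_a\subset C_a$ whose union $K$ has $P(K)\ge1-\delta$, such that for all $j\ge j_1$:*

(i) *if $x,x'\in K$ lie in different cubes of level $j$, then $|x-x'|^s\ge2^{-\alpha j}$;*

(ii) *every cube $Q$ of level $j$ that meets $K$ has $P(Q)\le2^{-\alpha'j}$.*

*Proof.* Translate the grid by a uniform random vector in $[0,1)^d$. A fixed $x$ is within $2^{-j\alpha/s}$ of the boundary of its level-$j$ cube with probability at most $2d\,2^{-j(\alpha/s-1)}$, which is summable in $j$. By the Borel–Cantelli lemma and Fubini's theorem, there is a translate for which $P$-almost every $x$ is this close to the boundary only finitely often.

Since $\alpha'<\dim P$, the level-$j$ cube of almost every $x$ also has measure at most $2^{-\alpha'j}$ for all large $j$. Choose $j_1$ so that both properties hold for all $j\ge j_1$ on a set of measure greater than $1-\delta$. Inner regularity gives the sets $K_a$. ∎

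**Lemma 2.** *There is $H<\infty$ such that for every measurable $f\colon\mathbb R^d\to\Delta$ there is $u\colon K\to[0,1]$ with the following properties. First, $|u(x)-u(x')|\le H|x-x'|^s$. Second, the $\mathbb R^m$-valued measures $u_\#(\mathbb 1_{K_a}fP)$ have Lebesgue densities $p_a$ satisfying*
$$\sum_{a=1}^L\int_0^1\Big\|p_a(v)-\int_{K_a}f\,dP\Big\|\,dv\le\delta.$$

*Proof.* Let $j_0\ge j_1$ and $b_j:=2^{-\alpha(j-j_0)}$. Attach independent uniform variables $\omega_Q\in[0,1]$ to the cubes, and set
$$U(x):=\sum_{j\ge j_0}b_j\,\omega_{Q_j(x)},$$
where $Q_j(x)$ is the level-$j$ cube containing $x$. For distinct $x,x'\in K$, let $j=j(x,x')$ be the first level $j\ge j_0$ that separates them. By (i), for every realization,
$$|U(x)-U(x')|\le\sum_{i\ge j}b_i\le C2^{\alpha j_0}|x-x'|^s.\tag{2}$$

For an integer $n\ne0$, independence gives
$$\mathbb E\,e^{2\pi\mathrm in(U(x)-U(x'))}=\prod_{i\ge j}\Big(\frac{\sin\pi nb_i}{\pi nb_i}\Big)^2.$$
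This vanishes if $j=j_0$. Otherwise it lies between $0$ and $\min\{1,(\pi nb_j)^{-2}\}$, so its sum over $n\ne0$ is at most $C/b_j$. By (ii), the pairs in $K^2$ with $j(x,x')=j>j_0$ have $P\otimes P$-measure at most $2^{-\alpha'(j-1)}$. The diagonal is a null set. Using $\sum_yf_y(x)f_y(x')\le1$, we obtain
$$\mathbb E\sum_{a,y}\sum_{n\ne0}\Big|\int_{K_a}e^{2\pi\mathrm inU}f_y\,dP\Big|^2\le C\sum_{j>j_0}2^{\alpha(j-j_0)}2^{-\alpha'(j-1)}\le C'2^{-\alpha'j_0},$$
where $C'$ depends only on $\alpha$ and $\alpha'$.

Choose $j_0$, independently of $f$, with $LmC'2^{-\alpha'j_0}\le\delta^2$. Take a realization for which the sum on the left is at most its mean. By Parseval's identity and the Cauchy–Schwarz inequality, the required density bound holds on the circle for $U\bmod1$.

Finally, put $u:=2\operatorname{dist}(U,\mathbb Z)$. This folding map is Lipschitz, sends the uniform law to the uniform law, and does not increase $L^1$ distances between densities. The Hölder bound follows from (2). ∎

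### A.2 Proofs of the existence results

*Proof of Theorem 2.* By increasing $s$ slightly, we may assume that it is not an integer. By changing $f$ on a null set, we may assume that it takes values in $\mathcal A$. Let $V:=\mathcal A-\mathcal A$. If $V=\{0\}$, the constant classifier works, so suppose otherwise.

**Step 1: a path of predictions.** Put $\kappa_a:=P(C_a)$, $\kappa_*:=\min_a\kappa_a$, and
$$\tau:=\frac\varepsilon{12},\qquad M:=\frac{\sqrt m}{\rho\tau\kappa_*},\qquad\delta:=\frac{\tau\kappa_*}{24M}\le\tau.$$
For $b=1,\dots,L$, let $t_b:=b/L$ and $\lambda^b:=(1-\tau)e_b+\tau\kappa\in\mathbb R^L$, where $e_b$ is the $b$th unit vector. Fix a $C^\infty$ path $\lambda$ from $[0,1]$ to the convex hull of the $\lambda^b$ with $\lambda(t_b)=\lambda^b$. Set $\gamma(t):=\sum_a\lambda_a(t)q_a$. Then
$$\lambda_a(t)\ge\tau\kappa_a,\qquad\sum_a\lambda_a(t)\,(q_a-\gamma(t))=0.\tag{3}$$

Let $v_0$ be the center of the ball in the hypothesis, and let $(v_i)$ be an orthonormal basis of $V$. Write $v_0$ and each $v_0+\rho v_i$ as convex combinations of the $q_a$. Subtracting the coefficients and dividing by $\rho$ defines linear functionals $A_a$ on $V$ with
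$$\sum_aA_a(z)=0,\qquad\sum_aA_a(z)q_a=z,\qquad|A_a(z)|\le\frac{\sqrt m}{\rho}\|z\|.$$
Define $c_a(t,z):=M\lambda_a(t)\|z\|-A_a(z)$. These functions are continuous on $[0,1]\times V$, and by (3),
$$0\le c_a(t,z)\le2M\|z\|,\qquad\sum_ac_a(t,z)\,(q_a-\gamma(t))=-z.\tag{4}$$

**Step 2: candidate classifiers.** Apply Lemmas 1 and 2 with this $\delta$. Put $G:=\mathbb R^d\setminus K$ and $D_a:=p_a-\kappa_aq_a$. Since $P(G)\le\delta$,
$$\sum_a\int_0^1\|D_a(v)\|\,dv\le2\delta.\tag{5}$$

Let $\Theta$ be the set of $L$-tuples $\theta=(\theta_a)$ of nondecreasing maps $[0,1]\to[0,1]$ with Lipschitz constant at most $2/(\tau^2\kappa_*)$. It is convex and compact in the uniform norm. For $\theta\in\Theta$, let $w_\theta:=\theta_a\circ u$ on $K_a$, and put $h:=Ew_\theta\colon\mathbb R^d\to[0,1]$.

The sets $K_a$ are at positive distances from each other and do not depend on $f$. Hence (F1) bounds $\|h\|_{C^s}$, and therefore $\|\gamma\circ h\|_{C^s}$, by a constant $R$ independent of $\theta$ and $f$. Also, $h$ depends continuously on $\theta$ in the uniform norm.

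We collect all errors on one measure space. Let $\mu$ be the measure on the disjoint union of $G$ and $[0,1]\times\{1,\dots,L\}$ that equals $P$ on $G$ and Lebesgue measure on each interval. On this space define
$$\begin{aligned}T(x)&:=h(x),&z(x)&:=f(x)-\gamma(h(x)),\\T(v,a)&:=\theta_a(v),&z(v,a)&:=D_a(v)-(\mathbf 1^\top D_a(v))\,\gamma(\theta_a(v)).\end{aligned}$$

The function $z$ takes values in $V$ almost everywhere. On $G$ this is clear. On the intervals, it holds because $p_a(v)$ is almost everywhere a nonnegative multiple of a point of $\mathcal A$, and $q_a$ and $\gamma(t)$ lie in $\mathcal A$. Moreover, $\|z\|\le2$ on $G$ and $\|z(v,a)\|\le2\|D_a(v)\|$. So (5) gives $\int\|z\|\,d\mu\le6\delta$.

The density of $u_\#(\mathbb 1_{K_a}P)$ is $\mathbf 1^\top p_a$. Hence, for every bounded Borel function $\phi$,
$$\int\phi(h)\,(f-\gamma(h))\,dP=\int\phi(T)z\,d\mu+\sum_a\kappa_a\int_0^1\phi(\theta_a(v))\,\big(q_a-\gamma(\theta_a(v))\big)\,dv.\tag{6}$$

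**Step 3: measures that cancel the errors.** Define nonnegative measures on $[0,1]$ by
$$\nu_a^0:=\tfrac12\tau\kappa_*\lambda_a(t)\,dt+T_\#\big(c_a(T,z)\,\mu\big).$$
By (4), the mass of $\nu_a^0$ is at most $\tau\kappa_*/2+12M\delta=\tau\kappa_*$. The unused mass $r_a:=\kappa_a-\nu_a^0([0,1])$ therefore lies in $[(1-\tau)\kappa_a,\kappa_a]$. Put
$$\pi_b:=\frac{r_b-\tau\kappa_b\sum_ar_a}{1-\tau}\ge\frac{1-2\tau}{1-\tau}\,\kappa_b>0.$$
Then $\sum_b\pi_b=\sum_ar_a$, and so $\sum_b\pi_b\lambda^b_a=r_a$. Consequently,
$$\nu_a:=\nu_a^0+\sum_b\pi_b\lambda^b_a\,\delta_{t_b}$$
has total mass $\kappa_a$, where $\delta_t$ denotes the Dirac measure at $t$. It satisfies
$$\nu_a\ge\tfrac12\tau^2\kappa_*\kappa_a\,dt,\qquad\nu_a(\{t_a\})\ge(1-2\tau)\kappa_a.\tag{7}$$
In the next sum, the Lebesgue terms and the Dirac terms vanish by (3). The remaining terms are evaluated by (4):
$$\sum_a\int\phi(t)\,(q_a-\gamma(t))\,\nu_a(dt)=-\int\phi(T)z\,d\mu.\tag{8}$$

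**Step 4: the fixed point.** Let $\Psi(\theta)$ be the tuple of quantile functions of the probability measures $\nu_a/\kappa_a$. The first bound in (7) shows that $\Psi(\theta)\in\Theta$.

Suppose that $\theta^n\to\theta$. Then $T$ and $z$ converge pointwise, and $z$ has the integrable envelope given in Step 2. By dominated convergence, each $\nu_a$ converges weakly. Its quantile function thus converges almost everywhere, and then uniformly because of the common Lipschitz bound. So $\Psi$ is continuous, and Schauder's theorem gives $\theta\in\Theta$ with $\Psi(\theta)=\theta$.

For this $\theta$, the map $\theta_a$ sends $\kappa_a\,dv$ to $\nu_a$. By (8), the right side of (6) vanishes for every $\phi$. Hence $\mathbb P[Y\in\cdot\mid h(X)]=\gamma(h(X))$. Since $g:=\gamma\circ h$ is a function of $h$, the tower property shows that $g$ is calibrated.

**Step 5: distance to the histogram.** The second bound in (7) gives
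$$P(K_a\cap\{h\ne t_a\})\le2\tau\kappa_a+\int_0^1\|D_a(v)\|\,dv.$$
Thus, outside a set of measure at most $2\tau+3\delta\le5\tau$, we have $g=(1-\tau)q_a+\tau\,\mathbb Ef(X)$ on $C_a$. It follows that $\mathbb E\|g(X)-g_{\mathcal C}(X)\|\le2\tau+10\tau=\varepsilon$.

Finally, let $m=2$. If all the $q_a$ are within $\ell_1$ distance $\varepsilon$ of each other, the constant classifier $\mathbb Ef(X)$ works. Otherwise the condition of the theorem holds with $\rho=\varepsilon/3$. ∎

**Remark 1 (Size of $R$).** Let $P$ be uniform on $[0,1]^d$ and let the cells be $L$ equal dyadic cubes, up to null sets. In Lemma 1, use the untranslated grid, and let $K$ consist of the points at distance at least $2^{-j\alpha/s}$ from the level-$j$ boundaries for all $j\ge j_1$. Take $j_1$ at least the level of the cells. The geometric tail bound in that proof allows $2^{j_1}$ to be polynomial in $L/\delta$. The same is then true of $2^{j_0}$, of $H$, and of the inverse distances between the $K_a$. Moreover, $1/\delta=24\sqrt m\,L^2/(\rho\tau^2)$, and $\lambda$ can be chosen with $i$th derivative of order $L^i$. Hence $R\le C(L/(\varepsilon\rho))^C$, with $C$ depending only on $d$, $m$ and $s$.

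*Proof of Theorem 1.* We may assume that $\varepsilon\le1$. Partition $\Delta$ into finitely many Borel sets of $\ell_1$ diameter at most $\varepsilon$, and let $\mathcal B=\{B_b\}$ consist of their preimages under $g_0$. Throughout, null cells are merged with other cells. Because $g_0$ is calibrated, the value $\bar q_b$ of $g_{\mathcal B}$ on $B_b$ is the mean of $g_0$ there. Hence $\mathbb E\|g_{\mathcal B}(X)-g_0(X)\|\le\varepsilon$.

Choose an affine basis of $\mathcal A$ from the support of $f(X)$. Since $P$ has no atoms, we can choose disjoint sets $N_i$ of positive measure, with union $N$ of measure at most $\varepsilon$, such that on $N_i$ the function $f$ is as close as we like to the $i$th basis point. The means of $f$ on the $N_i$ then also form an affine basis of $\mathcal A$.

Let $\mathcal C$ consist of the sets $N_i$ and $B_b\setminus N$. It satisfies the condition of Theorem 2 for some $\rho>0$. Also,
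$$\Big\|\int_{B_b\setminus N}(f-\bar q_b)\,dP\Big\|=\Big\|\int_{B_b\cap N}(f-\bar q_b)\,dP\Big\|\le2P(B_b\cap N),$$
so $\mathbb E\|g_{\mathcal C}(X)-g_{\mathcal B}(X)\|\le4\varepsilon$. Theorem 2 now gives a calibrated $g\in C^s$ with $\mathbb E\|g(X)-g_0(X)\|\le6\varepsilon$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

*Proof of Corollary 1.* Partition the support of $P$ into finitely many cells of diameter at most $\epsilon/\Lambda$. Every $\Lambda$-Lipschitz classifier is uniformly within $\epsilon$ of a classifier that is constant on the cells. Among those, $g_{\mathcal C}$ minimizes the Brier risk. The Brier score is Lipschitz in the prediction, so the claim follows from Theorem 2 with accuracy $\epsilon$, for $\epsilon$ a small multiple of $\varepsilon$. ∎

### A.3 Proof of the impossibility result

*Proof of Theorem 3.* Note that $k\ge2$. There are finitely many sets $S$, so we fix one and write $f_S:=\sum_{y\in S}f_y$. Call $g$ *calibrated for $f$* if $\mathbb E[f_S(X)\mid g(X)]=g(X)$. We prove the following claim.

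> Every $g_*\in C^k(W)$ that is nonconstant on $\{p>0\}$ is the center of an open ball $\mathcal G\subset C^k(W)$ such that, for all $f$ in a dense open subset of $\mathcal F_\beta$, no $g\in\mathcal G$ is calibrated for $f$.

The space $C^k(W)$ is separable, so countably many such balls cover all the nonconstant functions. The theorem then follows from Baire's theorem.

**Step 1: regular level sets.** The set $g_*(\{p>0\})$ is a nondegenerate interval. By (F2), it contains a regular value $t_*=g_*(x_*)$ with $p(x_*)>0$. Let $\mathcal G$ have radius $\delta\le\delta_0$. We can choose $\delta_0,r_0>0$ and a closed box $B\subset\{p>0\}$ such that, for all $g\in\mathcal G$, $|t-t_*|\le r_0$ and $0<r\le r_0$,
$$\begin{gathered}|\nabla g|\ge c\ \text{ on }\{|g-t|\le r\},\\\operatorname{vol}\{x\in W:|g(x)-t|\le r\}\le Cr,\qquad\operatorname{vol}\{x\in B:|g(x)-t|\le r\}\ge cr.\end{gathered}\tag{9}$$

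For the first two bounds, cover a compact neighborhood of $\{g_*=t_*\}$ by finitely many boxes, on each of which one partial derivative of $g_*$ stays away from zero. The same derivative of $g$ stays away from zero if $\delta_0$ is small, and Fubini's theorem applies. For the third, choose $B$ around $x_*$ so that $g_*-t_*$ has strictly opposite signs on two opposite faces. For small $\delta_0$ and $r_0$, the function $g$ runs through $[t-r,t+r]$ on every axis-parallel segment joining these faces, and its gradient is bounded.

Below, positive constants $c,C,c_1,C_1$ may depend on $g_*,p,W,k,\beta,\delta_0,r_0$, but not on $\delta$, $r$, $g$ or $f$.

**Step 2: test functions.** Choose $\Phi\in C_c^\infty(-1,1)$ equal to $t^{k-1}/(k-1)!$ on $[-1/2,1/2]$. Then $\phi:=\Phi^{(k-1)}$ equals $1$ on that interval. For small $r$, choose $J\asymp1/r$ points $t_j\in[t_*-r_0,t_*+r_0]$ at spacing $5r$, and put $\phi_j(t):=\phi((t-t_j)/r)$. Define
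$$I_j(f,g):=\int(f_S-g)\,\phi_j(g)\,p\,dx.$$
All the $I_j(f,g)$ vanish if $g$ is calibrated for $f$.

Let $f^0$ be a $C^\infty$ map from $W$ to the relative interior of $\Delta$. Such maps are dense in $\mathcal F_\beta$, by dilation, mollification, and mixing with the uniform distribution. Set $\mathbf v:=\nabla g/|\nabla g|^2$. On the support of $\phi_j(g)$, this field has uniformly bounded derivatives up to order $k-1$, by (9).

Put $w_0:=(f^0_S-g)p$, which vanishes near $\partial W$, and $w_{i+1}:=-\operatorname{div}(w_i\mathbf v)$. Since $\mathbf v\cdot\nabla g=1$, integrating by parts $k-1$ times gives
$$I_j(f^0,g)=r^{k-1}\int w_{k-1}\,\Phi\Big(\frac{g-t_j}r\Big)\,dx.$$
The function $w_{k-1}$ is uniformly bounded, so (9) yields
$$\sup_{g\in\mathcal G}|I_j(f^0,g)|\le C(f^0)\,r^k.\tag{10}$$

**Step 3: a random perturbation.** Consider a grid of cubes $Q\subset W$ whose side is a fixed multiple of $r$, so small that every $g\in\mathcal G$ oscillates by at most $r/4$ on each cube. Let $\chi_Q$ be the rescaling to $Q$ of a fixed nonzero smooth function $0\le\chi\le1$ supported inside the unit cube. With independent uniform signs $\zeta_Q$, define
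$$\xi:=\sum_Q\zeta_Q\chi_Q,\qquad Z_j(g):=\int\xi\,\phi_j(g)\,p\,dx=\sum_Q\zeta_Q\,b_{Qj}(g),$$
where $b_{Qj}(g):=\int\chi_Q\,\phi_j(g)\,p\,dx$. Put $\sigma:=r^{(d+1)/2}$.

By (9), at least $cr^{1-d}$ cubes meet $B\cap\{|g-t_j|\le r/4\}$. On each of them $\phi_j(g)=1$ and $p\ge c$, so $b_{Qj}(g)\ge cr^d$. Khintchine's inequality gives
$$\mathbb E|Z_j(g)|\ge c_1\sigma.\tag{11}$$

Any cube with $b_{Qj}(g)\ne0$ lies in $\{|g-t_j|\le5r/4\}$. By (9), there are at most $Cr^{1-d}$ such cubes. Moreover, $|b_{Qj}(g)|\le Cr^d$ and $|b_{Qj}(g)-b_{Qj}(g')|\le Cr^{d-1}\|g-g'\|_\infty$. Therefore
$$\|Z_j(g)\|_{\psi_2}\le C\sigma,\qquad\|Z_j(g)-Z_j(g')\|_{\psi_2}\le C\sigma\,\|g-g'\|_\infty/r.$$

If $\|g-g'\|_\infty\le r$, then the pair $(Z_j(g),Z_j(g'))$ involves only cubes in $\{|g-t_j|\le9r/4\}$. These sets are disjoint for different $j$, so the pairs are independent. Consider the centered process
$$F(g):=\sum_{j=1}^J\big(|Z_j(g)|-\mathbb E|Z_j(g)|\big).$$
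The bound for sums of independent centered sub-Gaussian variables gives $\|F(g)\|_{\psi_2}\le C\sigma\sqrt J$, and also
$$\|F(g)-F(g')\|_{\psi_2}\le C\sigma\sqrt J\,\min\{1,\|g-g'\|_\infty/r\}.$$
For $\|g-g'\|_\infty>r$, the second bound follows from the first by the triangle inequality. Since $k\ge d$, facts (F3) and (F4) give
$$\mathbb E\sup_{g\in\mathcal G}|F(g)|\le C\sigma\sqrt J\Big(1+\int_0^1\sqrt{\frac\delta{vr}}\,dv\Big)\le C_1\sigma J\big(J^{-1/2}+\sqrt\delta\big).$$

Now fix $\delta\le\delta_0$ with $C_1\sqrt\delta\le c_1/4$. This choice does not depend on $f^0$. By (11), for every sufficiently small $r$ there is a choice of signs such that
$$\inf_{g\in\mathcal G}\sum_{j=1}^J|Z_j(g)|\ge\tfrac12c_1\sigma J.\tag{12}$$

**Step 4: conclusion.** Pick classes $y\in S$ and $y'\notin S$. For $a>0$, let
$$f:=f^0+a\,r^\beta\xi\,(e_y-e_{y'}).$$
Then $\|f-f^0\|_{C^\beta}\le Ca$. If $a$ is small, $f$ belongs to $\mathcal F_\beta$ for all small $r$. By (10) and (12),
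$$\inf_{g\in\mathcal G}\sum_{j=1}^J|I_j(f,g)|\ge J\Big(\tfrac12c_1a\,r^{\beta+(d+1)/2}-C(f^0)\,r^k\Big).$$
Because $k>\beta+(d+1)/2$, the right side is positive for small $r$.

For that fixed $r$, the left side is Lipschitz in $f$ with respect to the uniform norm. It therefore stays positive on a neighborhood of $f$ in $\mathcal F_\beta$, and on this neighborhood no $g\in\mathcal G$ is calibrated. Since $f^0$ ranges over a dense set and $a$ is arbitrarily small, the claim follows.

Finally, each coordinate of a calibrated classifier is calibrated for the corresponding class. Taking $S$ to be a singleton gives the last assertion of the theorem. ∎
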